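# A Short Stability Proof for the FFLS-based Diffusion Adaptive Filter Under Cooperative Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gan, Xie, Liu and Lü showed that the diffusion forgetting factor least squares (FFLS) algorithm on a connected undirected graph is $L_p$-exponentially stable and has bounded $L_p$ tracking error. They assume a cooperative excitation condition, moment bounds on the signals, and a forgetting factor $\alpha$ close to one. We give a short, elementary proof of these results. It replaces their analysis of the covariance recursion by a single estimate: a long window of data is exponentially unlikely to leave some direction unexcited. The proof works for $\lambda^{1/(6ph)}<\alpha<1$, where $\lambda$ and $h$ are the constants of the excitation condition. This range contains the original one and involves neither the dimension nor the graph. For $\alpha$ close enough to one, a union bound extends the results to balanced digraphs with strongly connected union, switched by a finite irreducible Markov chain that may depend on the regressors.

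## I. Introduction

In a sensor network, a single node often observes only part of a time-varying parameter. Diffusion filters address this by letting each node average its information with that of its neighbors. Their errors are governed by products of random matrices. When the data come from a feedback loop, the factors are in general neither independent nor stationary.

Mateos and Giannakis [3] analyzed a distributed FFLS algorithm for white regressors. For one sensor, Guo [2] treated dependent and nonstationary regressors under an excitation condition stated through conditional expectations. Cooperative versions of that condition were used by Xie and Guo [4] for diffusion least mean squares, and by Xie, Gan and Liu [5] for a distributed Kalman filter. The stability theorem for diffusion FFLS is due to Gan, Xie, Liu and Lü [1, Theorems 4.1 and 4.2], and theirs is the only proof of it that we know.

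The difficulty in that theorem is to bound the moments of the covariance matrix $P_t$. Following [2], the proof in [1] derives a blockwise trace inequality for the covariance recursion, using matrix convexity and the matrix inversion formula. It then truncates this inequality and converts it into a scalar recursion with random coefficients. Two lemmas quoted from [2] control that recursion.

We work instead with $P_t^{-1}$, which is an explicit sum of positive semidefinite terms. The matrix $P_t$ can be large only if the data in a long recent window miss some direction, and we bound the probability of this event directly. The contributions are as follows.

- For a connected undirected graph, we prove the moment bound on $P_t$ from conditioning, the Cauchy–Schwarz inequality and the volume of a ball. No recursion for $P_t$ is analyzed, and no result of [1] or [2] is invoked.
- Under the same excitation and moment assumptions, the admissible range of forgetting factors grows to $\lambda^{1/(6ph)}<\alpha<1$.
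- The same estimate covers Markovian switching among balanced digraphs with strongly connected union, for $\alpha$ close to one. It needs no assumption on the joint law of the graphs and the regressors. The statement of [1, Theorem 5.1] omits a restriction on $\alpha$, and we show by an example that one is necessary.

The ingredients have precedents. Normalizing a product by its conditional means and then applying Cauchy–Schwarz is a device from [2]. Lower bounds for Gram matrices of dependent data are commonly proved in one direction and extended by a covering argument; see Simchowitz et al. [6] and especially Ziemann [7]. We integrate over directions instead, in the spirit of Oliveira's smoothing argument [8]. Inverse moments of information matrices were studied under other hypotheses in [9]–[11]. The telescoping and Hölder steps that conclude our proof are those of [1].

Sections II and III describe the model and the algorithm. Section IV proves the main results, Section V treats switching graphs, and Section VI concludes.

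## II. Problem Formulation

### A. Matrix theory

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$. Inequalities between symmetric matrices refer to the positive semidefinite order.

Let $\mu(B)$ denote the smallest entry of a matrix $B$. A nonnegative matrix is doubly stochastic if all its row and column sums are one. Such matrices have norm one and are closed under products. If $U$ and $V$ are doubly stochastic, each entry of $UBV$ is an average of entries of $B$, so

$$\mu(UBV)\ge\mu(B).\tag{1}$$

### B. Graph theory

A weighted digraph on $\{1,\dots,n\}$ is given by a stochastic matrix $\mathcal A=[a_{ij}]$, with $a_{ij}>0$ exactly when $(i,j)$ is an edge. As in [1], every node is its own neighbor, that is, $a_{ii}>0$. The graph is *undirected* if $\mathcal A$ is symmetric, and *balanced* if $\mathcal A$ is doubly stochastic.

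In a strongly connected graph, a shortest path between any two nodes can be padded with loops to length $n$. Hence

$$\mu(\mathcal A^n)>0.\tag{2}$$

### C. Observation model

Sensor $i$ observes a random regressor $\varphi_{t,i}\in\mathbb R^m$ and the scalar output

$$y_{t+1,i}=\varphi_{t,i}^\top\theta_t+w_{t+1,i},\qquad t\ge0,\tag{3}$$

where $w_{t+1,i}$ is noise and $\theta_t$ is the unknown parameter. We put $\Delta\theta_t=\theta_{t+1}-\theta_t$.

## III. The Distributed FFLS Algorithm

Fix $\alpha\in(0,1)$, initial estimates $\hat\theta_{0,i}$, and deterministic matrices $P_{0,i}>0$. In terms of $R_{t,i}=P_{t,i}^{-1}$, the algorithm of [1] is

$$R_{t+1,i}=\sum_{j=1}^n B_t(i,j)\big(\alpha R_{t,j}+\varphi_{t,j}\varphi_{t,j}^\top\big),\tag{4}$$

$$R_{t+1,i}\hat\theta_{t+1,i}=\sum_{j=1}^n B_t(i,j)\big(\alpha R_{t,j}\hat\theta_{t,j}+\varphi_{t,j}y_{t+1,j}\big).\tag{5}$$

The brackets form the adaptation step and the sums form the combination step. The weight matrices $B_t$ are doubly stochastic throughout this paper. On a fixed undirected graph, $B_t=\mathcal A$.

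Let $P_t$, $R_t$ and $\Phi_t$ be block diagonal, with blocks $P_{t,i}$, $R_{t,i}$ and $\varphi_{t,i}$. Let $\widetilde\Theta_t$ stack the errors $\theta_t-\hat\theta_{t,i}$, let $W_t$ stack the $w_{t,i}$, and let $\Delta\Theta_t$ stack $n$ copies of $\Delta\theta_t$. Put $\mathscr B_t=B_t\otimes I_m$, so that $\|\mathscr B_t\|=1$.

Multiply (4) by $\theta_t$, subtract (5) and use (3). This gives the error equation

$$R_{t+1}\widetilde\Theta_{t+1}=\alpha\mathscr B_tR_t\widetilde\Theta_t-\mathscr B_t\Phi_tW_{t+1}+R_{t+1}\Delta\Theta_t.\tag{6}$$

The homogeneous part of the recursion for $\widetilde\Theta_t$ therefore has coefficient $\alpha P_{t+1}\mathscr B_tP_t^{-1}$.

Set $\Pi_{t,k}=B_{t-1}\cdots B_k$ and $\Pi_{t,t}=I_n$. The linear recursion (4) has the solution

$$R_{t,i}=\alpha^t\sum_{j=1}^n\Pi_{t,0}(i,j)R_{0,j}+\sum_{k=0}^{t-1}\alpha^{t-1-k}\sum_{j=1}^n\Pi_{t,k}(i,j)\varphi_{k,j}\varphi_{k,j}^\top.\tag{7}$$

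Since $\|\Phi_k\|=\max_j\|\varphi_{k,j}\|$, we read off

$$\|P_t\|\le\alpha^{-t}\|P_0\|,\qquad \|R_t\|\le\|R_0\|+\sum_{k=0}^{t-1}\alpha^{t-1-k}\|\Phi_k\|^2.\tag{8}$$

## IV. Stability Under a Fixed Undirected Graph

### A. Definitions

**Definition 4.1** ([2]). A sequence of random square matrices $\{A_t\}$ is *$L_p$-exponentially stable* with parameter $\rho\in[0,1)$ if, for some constant $C$,

$$\|A_t\cdots A_{k+1}\|_{L_p}\le C\rho^{t-k}\qquad(t\ge k\ge0).$$

**Definition 4.2.** Let the regressors be adapted to a filtration $\{\mathscr F_t\}$, and let $h\ge1$ be an integer. The information in the $s$-th block and its excitation level are

$$Y_s=\frac1n\sum_{i=1}^n\sum_{k=sh+1}^{(s+1)h}\frac{\varphi_{k,i}\varphi_{k,i}^\top}{1+\|\varphi_{k,i}\|^2},\qquad \lambda_s=\frac{\lambda_{\min}\big(\mathbb E[Y_s\mid\mathscr F_{sh}]\big)}{1+h}.$$

Note that $Y_s$ is $\mathscr F_{(s+1)h}$-measurable, that $0\le Y_s\le hI_m$, and that $0\le\lambda_s\le h/(1+h)$.

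### B. Assumptions

We use the two assumptions of [1].

**Assumption 4.1.** The graph is fixed, undirected and connected.

**Assumption 4.2 (Cooperative excitation).** There are an integer $h\ge1$ and constants $M>0$ and $\lambda\in(0,1)$ such that

$$\mathbb E\prod_{s=k+1}^{k+N}(1-\lambda_s)\le M\lambda^N\qquad(k\ge0,\ N\ge1).$$

In [1], this condition is written $\{1-\lambda_s\}\in S^0(\lambda)$.

### C. Main results

The first lemma is the core of the proof. It concerns the regressors alone.

**Lemma 4.1.** Under Assumption 4.2, let $S=Y_{k+1}+\dots+Y_{k+N}$ with $k\ge0$ and $N\ge1$. Then

$$\Pr\big(\lambda_{\min}(S)<1\big)\le C_0N^{m/2}\lambda^{N/2},\qquad C_0=3^me^{4+h}\sqrt M.$$

*Proof.* Fix a unit vector $u$. For $0\le x\le h$ we have $e^{-x}\le\frac1{1+x}\le1-\frac{x}{1+h}$. Hence

$$\mathbb E\big[e^{-u^\top Y_su}\mid\mathscr F_{sh}\big]\le1-\lambda_s.$$

Put $\Lambda=\prod_{s=k+1}^{k+N}(1-\lambda_s)$. Since $\lambda_s$ is $\mathscr F_{sh}$-measurable, successive conditioning gives $\mathbb E[e^{-u^\top Su}/\Lambda]\le1$. By Cauchy–Schwarz,

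$$\mathbb E\,e^{-u^\top Su/2}\le\big(\mathbb E[e^{-u^\top Su}/\Lambda]\big)^{1/2}(\mathbb E\Lambda)^{1/2}\le\sqrt M\lambda^{N/2}.\tag{9}$$

As $S\ge0$, the same bound holds whenever $\|u\|\ge1$. Let $\omega$ be the volume of the unit ball of $\mathbb R^m$, and set

$$J=\int_{1\le\|u\|\le3}e^{-u^\top Su/2}\,du.$$

Integrating (9) gives $\mathbb EJ\le3^m\omega\sqrt M\lambda^{N/2}$.

If $\lambda_{\min}(S)<1$, there is a vector $v$ with $\|v\|=2$ and $v^\top Sv\le4$. The ball of radius $N^{-1/2}$ about $v$ lies in the domain of integration. Since $\|S\|\le Nh$, every $u$ in this ball satisfies

$$u^\top Su\le2v^\top Sv+2(u-v)^\top S(u-v)\le8+2h.$$

Thus $J\ge\omega N^{-m/2}e^{-4-h}$ on the event $\{\lambda_{\min}(S)<1\}$. Markov's inequality finishes the proof. ∎

We next turn this into a tail bound for $P_t$. The argument is the same for random weights, so we allow them here for use in Section V. Define

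$$\delta(L,a)=\sup_{k\ge0}\Pr\big(\mu(\Pi_{k+L,k})<a\big).$$

**Lemma 4.2.** Under Assumption 4.2, let $a>0$ and $K=\max\{\|P_0\|,1/a\}$. For all integers $L,N\ge1$ and $t\ge0$,

$$\Pr\big(\|P_t\|>K\alpha^{-L-(N+1)h}\big)\le C_0N^{m/2}\lambda^{N/2}+\delta(L,a).$$

*Proof.* Put $\tau=L+(N+1)h$. If $t\le\tau$, the event is empty by (8).

If $t>\tau$, then $b=\lfloor(t-L)/h\rfloor\ge N+1$. The sum $S=Y_{b-N}+\dots+Y_{b-1}$ involves only times $k$ with $t-\tau<k\le t-L$. Suppose that

$$\lambda_{\min}(S)\ge1\quad\text{and}\quad\mu(\Pi_{t,t-L})\ge a.\tag{10}$$

For each of these times, $\alpha^{t-1-k}\ge\alpha^\tau$, and $\mu(\Pi_{t,k})\ge a$ by (1). Keeping only these terms in (7), we obtain

$$R_{t,i}\ge a\alpha^\tau S\ge a\alpha^\tau I_m\qquad\text{for every }i.$$

So (10) implies $\|P_t\|\le K\alpha^{-\tau}$. By Lemma 4.1 and a union bound, (10) fails with at most the stated probability. ∎

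**Lemma 4.3.** Under Assumptions 4.1 and 4.2, if $q\ge1$ and $\lambda^{1/(2qh)}<\alpha<1$, then $\sup_t\mathbb E\|P_t\|^q<\infty$.

*Proof.* For any positive sequence $x_N\uparrow\infty$,

$$\mathbb E\|P_t\|^q\le x_1^q+\sum_{N\ge1}x_{N+1}^q\Pr(\|P_t\|>x_N).\tag{11}$$

Take $L=n$ and $a=\mu(\mathcal A^n)$. Then $a>0$ by (2), and $\delta(L,a)=0$. With $x_N=K\alpha^{-n-(N+1)h}$, Lemma 4.2 bounds the $N$-th term of the series by

$$CN^{m/2}\big(\alpha^{-qh}\lambda^{1/2}\big)^N,$$

where $C$ depends on neither $t$ nor $N$. These bounds are summable because $\alpha^{-qh}\lambda^{1/2}<1$. ∎

The inverse of $P_t$ needs no excitation. By (8) and Minkowski's inequality, for $q\ge1$,

$$\sup_t\|R_t\|_{L_q}\le\|R_0\|+\frac{1}{1-\alpha}\sup_t\|\Phi_t\|_{L_{2q}}^2.\tag{12}$$

We can now prove the two main theorems. Write $\mathscr A=\mathcal A\otimes I_m$.

**Theorem 4.1.** Let Assumptions 4.1 and 4.2 hold and let $p\ge1$. Suppose that $\lambda^{1/(4ph)}<\alpha<1$ and that $\sup_t\|\varphi_{t,i}\|_{L_{4p}}<\infty$ for every $i$. Then $\{\alpha P_{t+1}\mathscr AP_t^{-1}\}$ is $L_p$-exponentially stable with parameter $\alpha$.

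*Proof.* The product of the factors with indices $t,\dots,k+1$ telescopes to $\alpha^{t-k}P_{t+1}\mathscr A^{t-k}R_{k+1}$. Its $L_p$ norm is at most

$$\alpha^{t-k}\|P_{t+1}\|_{L_{2p}}\|R_{k+1}\|_{L_{2p}}.$$

Apply Lemma 4.3 and (12) with $q=2p$. ∎

**Theorem 4.2.** Let Assumptions 4.1 and 4.2 hold, let $p\ge1$, and let $\lambda^{1/(6ph)}<\alpha<1$. Suppose that

$$\|\widetilde\Theta_0\|_{L_p}<\infty,\qquad\sup_{t,i}\|\varphi_{t,i}\|_{L_{6p}}<\infty,\qquad\sigma_{3p}:=\sup_t\big(\|W_t\|_{L_{3p}}+\|\Delta\Theta_t\|_{L_{3p}}\big)<\infty.\tag{13}$$

Then

$$\limsup_{t\to\infty}\|\widetilde\Theta_t\|_{L_p}\le c\,\sigma_{3p},$$

where

$$c=\frac1{1-\alpha}\sup_t\|P_t\|_{L_{3p}}\,\sup_k\big(\|\Phi_k\|_{L_{3p}}+\|R_{k+1}\|_{L_{3p}}\big)<\infty.$$

*Proof.* The constant $c$ is finite by Lemma 4.3 and (12) with $q=3p$. Iterating (6) and multiplying by $P_t$ gives

$$\|\widetilde\Theta_t\|\le\alpha^t\|P_t\|\,\|R_0\widetilde\Theta_0\|+\sum_{k=0}^{t-1}\alpha^{t-1-k}\|P_t\|\big(\|\Phi_k\|\,\|W_{k+1}\|+\|R_{k+1}\|\,\|\Delta\Theta_k\|\big).$$

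By Hölder's inequality with three factors, the sum has $L_p$ norm at most $c\sigma_{3p}$.

In the first term, $\alpha^t\|P_t\|$ is at most $\|P_0\|$ by (8), and it tends to zero in probability by Lemma 4.3. That term therefore tends to zero in $L_p$ by dominated convergence. ∎

**Remark 4.1.** Theorems 4.1 and 4.2 of [1] assume $L_{6p}$-bounded regressors and

$$\lambda^{\frac{a_{\min}^2}{32pmh(4h+D-1)}}<\alpha<1,$$

where $D$ is the diameter of the graph and $a_{\min}=\mu(\mathcal A^D)\le1$. The exponent is at most $1/(96ph)$, so this condition implies both of ours. A moment condition on the initial error is implicit in [1], whose proof uses $\widetilde\Theta_0\in L_{2p}$, whereas (13) asks only for $L_p$. Both theorems of [1] thus follow in full.

## V. Stability Over Markovian Switching Directed Networks

Let $r(t)$ be a homogeneous Markov chain on a finite set $\mathbb S$, and let each state $x\in\mathbb S$ carry a digraph with matrix $\mathcal A_x$. The switching algorithm of [1] is (4)–(5) with $B_t=\mathcal A_{r(t)}^\top$.

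**Assumption 5.1.** Each of the digraphs is balanced, and their union is strongly connected.

**Assumption 5.2.** The chain $r(t)$ is irreducible.

Aperiodicity, which is assumed in [1], is not needed. In view of Lemma 4.2, it only remains to estimate $\delta(L,a)$.

**Lemma 5.1.** Under Assumptions 5.1 and 5.2, there are $a,C_1>0$ and $\rho\in(0,1)$ such that $\delta(L,a)\le C_1\rho^L$ for all $L\ge1$. These constants depend only on the digraphs and the transition matrix.

*Proof.* By irreducibility, from each state we can choose a path of positive probability made of $n$ consecutive stretches, each of which visits all of $\mathbb S$.

All the weight matrices have positive diagonals, so their product over a stretch is positive wherever one of its factors is. It therefore dominates, entry by entry, a positive multiple of $|\mathbb S|^{-1}\sum_x\mathcal A_x^\top$. By (2), applied to the union graph, the product over the whole path has only positive entries. By (1), this remains true when the chosen paths are prolonged to a common length $d$.

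There are finitely many chosen paths. Hence there are $a>0$ and $p_0\in(0,1)$ such that

$$\Pr\big(\mu(\Pi_{k+d,k})\ge a\mid r(0),\dots,r(k)\big)\ge p_0\qquad(k\ge0).$$

By (1), the event $\mu(\Pi_{k+L,k})<a$ forces $\mu(\Pi_{k+jd,\,k+(j-1)d})<a$ for all $1\le j\le\lfloor L/d\rfloor$. Successive conditioning bounds its probability by $(1-p_0)^{\lfloor L/d\rfloor}$. Take $\rho=(1-p_0)^{1/d}$ and $C_1=(1-p_0)^{-1}$. ∎

**Theorem 5.1.** Let Assumptions 4.2, 5.1 and 5.2 hold, and let (13) hold for some $p\ge1$. With $\rho$ as in Lemma 5.1, put $\gamma=\max\{\lambda^{1/(2h)},\rho\}$, and suppose that $\gamma^{1/(6p)}<\alpha<1$. Then $\{\alpha P_{t+1}\mathscr B_tP_t^{-1}\}$ is $L_p$-exponentially stable with parameter $\alpha$, and

$$\limsup_{t\to\infty}\|\widetilde\Theta_t\|_{L_p}\le c\,\sigma_{3p},$$

with $c<\infty$ given by the formula in Theorem 4.2.

*Proof.* Apply Lemma 4.2 with $L=Nh$ and with $a$ from Lemma 5.1. For $x_N=K\alpha^{-(2N+1)h}$, it gives

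$$\Pr(\|P_t\|>x_N)\le(C_0+C_1)N^{m/2}\gamma^{Nh}.$$

Since $\alpha^{-6p}\gamma<1$, inequality (11) with $q=3p$ yields $\sup_t\|P_t\|_{L_{3p}}<\infty$.

Apart from this moment bound, the proofs of Theorems 4.1 and 4.2 use the graph only through (6), (8), (12) and $\|\mathscr B_t\|=1$. All of these hold here. The two proofs therefore apply, with $\mathscr B_t\cdots\mathscr B_{k+1}$ in place of $\mathscr A^{t-k}$. ∎

**Remark 5.1.** The chain and the regressors meet only in the union bound for (10). They may therefore depend on each other in any way compatible with the assumptions.

**Remark 5.2.** The statement of [1, Theorem 5.1] places no restriction on $\alpha$, although its proof passes through a moment bound that requires $\alpha$ close to one. Read for every $\alpha\in(0,1)$, the statement is false.

To see this, take $n=m=h=1$, a chain with one state, $\alpha=1/9$, $P_0=1$, $\hat\theta_0=0$, $\theta_t\equiv0$ and $w_t\equiv1$. Let independent fair coins decide whether $\varphi_k=1$ or $\varphi_k=3^{-k}$. For the natural filtration, $\lambda_s\ge1/8$, so Assumption 4.2 holds, and so does (13).

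With probability at least $2^{-t}$, we have $\varphi_k=3^{-k}$ for all $k<t$. On this event, (4) and (5) give $R_t\le(t+1)9^{1-t}$ and $R_t\hat\theta_t\ge3^{1-t}$ for $t\ge1$. Consequently

$$\mathbb E|\widetilde\Theta_t|\ge\frac{3^{t-1}}{2^t(t+1)}\to\infty.$$

## VI. Concluding Remarks

Under cooperative excitation, the probability that a window of data misses some direction decays exponentially in the length of the window. For $\alpha$ close to one, this decay outweighs the discount on old data, and the moments of $P_t$ stay bounded. Together with moment bounds on the signals, this gives the stability and tracking theorems of [1] on a fixed connected graph, for a wider range of forgetting factors. It also gives the switching result for $\alpha$ close to one. We have not tried to optimize the thresholds on $\alpha$, and finding the best ones is a natural next question.
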